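# A Short Proof of Null Normality for an Adaptive Comparison of Two Regression Curves

Claude

*Autonomous unpublished manuscript*

*Zou, Liu, Wang, and Zhang (2010) compare two regression curves by a generalized likelihood ratio (GLR) statistic whose bandwidth is selected from a geometric grid. Their main theorem states that this statistic is asymptotically standard normal under the null hypothesis. We give a short, self-contained proof that works directly with the smoothing matrices. One elementary normal approximation yields both the limit law and the behavior of the selected bandwidth. We assume comparable sample sizes, positive Lipschitz design densities on finitely many intervals, a bounded second derivative, and four error moments. Our conditions on the kernel, penalty, and grid follow from the original ones; in particular, the largest bandwidth satisfies $nh_0^{9/2}\to0$. A separate argument relaxes this to $nh_0^{13/2}\to0$ and shows that the exponent $13/2$ cannot be increased.*

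**Keywords** Comparison of regression curves; Generalized likelihood ratio; Local linear smoother; Quadratic form; Stein's method.

**Mathematics Subject Classification** Primary 62G10; Secondary 62G20.

## 1. Introduction

A basic question in nonparametric regression is whether two samples share one mean function. Split $\{1,\dots,n\}$ into sets $I_1,I_2$ of sizes $n_1,n_2$, and suppose that

$$y_i=f_k(x_i)+\sigma_k\xi_i,\qquad i\in I_k,\quad k=1,2,$$

where the $\xi_i$ are standardized errors and $\sigma_1,\sigma_2>0$ are unknown constants. The problem is to test

$$H_0:f_1=f_2\quad\text{versus}\quad H_1:f_1\ne f_2 .$$

Hall and Hart (1990) and King et al. (1991) treated samples with common design points, and Kulasekera (1995) and Dette and Neumeyer (2001) allowed the designs to differ. Munk et al. (2007) obtained a likelihood-based statistic whose limit is free of nuisance parameters. Zou et al. (2010) combined the GLR principle of Fan et al. (2001) with the bandwidth selector of Guerre and Lavergne (2005). Their Theorem 2.1 gives the standard normal null limit on which their test rests.

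The only proof of that theorem known to us is the one outlined in their appendix. It starts from four lemmas on variance estimators, uniform expansions, and bias terms. It then derives the coefficients of an approximating quadratic form, computes its mean and variance, and invokes the central limit theorem of de Jong (1987). A further proposition treats the estimated centering and scaling, and a fifth lemma treats differences between bandwidths. The selection step is referred to a lemma and a proof in Guerre and Lavergne (2005).

In this article we shorten the argument in three ways.

1. We keep the exact smoothing matrices. They belong to a class closed under sums and products, so one first-moment bound handles the estimated variances, the logarithms, and the bias.
2. The statistic is centered and scaled by the trace and norm of its own matrix. Its limiting mean and variance are therefore unnecessary, and a lower bound for one block of the matrix suffices.
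3. A short normal approximation has error $O(h^{1/2})$, which is summable over the grid. It replaces both de Jong's theorem and the separate tail analysis of the selector.

The only outside results used are Bernstein's inequality and the textbook bound for Stein's equation.

Section 2 describes the test, states the results, and relates them to earlier work. Proofs are in the Appendix. We do not consider power or the bootstrap.

## 2. Methodology

### 2.1. *Testing Procedure*

We write the statistic of Zou et al. (2010) in matrix form. Let $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ be the Euclidean, operator, and Frobenius norms. Let $\Pi_k$ be the projection onto the coordinates in $I_k$.

Fix a kernel $K$ and a bandwidth $h$. Let $S$ be the block diagonal matrix that maps $\mathbf y=(y_i)$ to the local linear fitted values computed within each sample. Let $P(r)$ be the local linear smoothing matrix of the pooled sample, with weight $1$ on $I_1$ and weight $r^{-2}$ on $I_2$. Their entries are displayed in (A.5). Define

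$$\hat\sigma_k^2=\frac{|\Pi_k(I-S)\mathbf y|^2}{n_k},\qquad \hat r=\frac{\hat\sigma_2}{\hat\sigma_1},\qquad T_h=\sum_{k=1}^2n_k\ln\frac{|\Pi_k(I-P(\hat r))\mathbf y|^2}{|\Pi_k(I-S)\mathbf y|^2}.$$

With $D(r)=\Pi_1+r\Pi_2$ and $W(r)=D(r)^{-1}P(r)D(r)$, put

$$V_h(r)=(I-W(r))^\top(I-W(r))-(I-S)^\top(I-S),\qquad \widehat V_h=V_h(\hat r),$$

$$\hat\mu_h=\operatorname{tr}\widehat V_h,\qquad \hat v_h=\sqrt2\,\|\widehat V_h\|_F,\qquad \hat v_{h,h_0}=\sqrt2\,\|\widehat V_h-\widehat V_{h_0}\|_F .$$

The grid is $\mathscr H_n=\{h_j=h_0a^{-j}:0\le j\le J_n\}$, where $a>1$ is fixed and $J_n\ge1$. Given a penalty $\gamma_n$, the selected bandwidth and the test statistic are

$$\tilde h=\arg\max_{h\in\mathscr H_n}\{T_h-\hat\mu_h-\gamma_n\hat v_{h,h_0}\},\qquad \widehat T=\frac{T_{\tilde h}-\hat\mu_{\tilde h}}{\hat v_{h_0}}. \tag{1}$$

Ties may be broken arbitrarily. The proofs show that these quantities are well defined with probability tending to one.

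### 2.2. *Main Results*

**Conditions**

(C1) The $x_i$ are independent, with density $\Gamma_k$ for $i\in I_k$. Both densities are positive and Lipschitz on their common support $\Omega$, a finite union of nondegenerate compact intervals. The ratio $n_1/n$ stays away from $0$ and $1$.

(C2) The functions $f_1,f_2$ have bounded second derivatives on $\Omega$.

(C3) $K$ is a symmetric probability density, $(1+|u|)^3K(u)$ is bounded, and $\int u^4K(u)\,du<\infty$.

(C4) Given the covariates, the $\xi_i$ are independent, with mean $0$, variance $1$, and fourth moments bounded by a constant.

(C5) $nh_{J_n}^3\to\infty$ and $nh_0^7\to0$.

(C6) $\gamma_n\to\infty$, and $\gamma_n\ge(1+c)\sqrt{2\ln J_n}$ for some fixed $c>0$.

**Remark 2.1.** Condition C1 spells out two conventions that are tacit in Zou et al. (2010). The sample sizes are comparable, as in their Lemma A.1, which gives both variance estimators the rate $n^{-1/2}$. The support, on which they differentiate the densities and curves, consists of intervals. Some such conventions are needed for the local linear fits to exist. Everything else in C1–C6 follows from their model and the hypotheses of their theorem.

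Let $r_0=\sigma_2/\sigma_1$ and $V_h=V_h(r_0)$. Write $\tau_i=\sigma_k$ for $i\in I_k$, and $\mathbf z=(y_i/\tau_i)$. The first proposition removes the logarithms and the estimated variances.

**Proposition 2.1.** *Under* C1–C5 *and* $H_0$,

$$\max_{h\in\mathscr H_n}h^{1/2}\Big\{|T_h-\mathbf z^\top V_h\mathbf z|+|\hat\mu_h-\operatorname{tr}V_h|+\|\widehat V_h-V_h\|_F\Big\}\xrightarrow{\mathscr P}0 .$$

The second bounds the scale factors from below. Set $A_{h_0}=V_{h_0}$, and $A_h=V_h-V_{h_0}$ for $h\ne h_0$.

**Proposition 2.2.** *Under* C1, C3, *and* C5, *there is a constant $c_0>0$ such that, with probability tending to one, $\|A_h\|_F\ge c_0h^{-1/2}$ for all $h\in\mathscr H_n$.*

**Theorem 2.1.** *Assume* C1–C6 *and* $H_0$, *and let $nh_0^{9/2}\to0$. Then $\Pr(\tilde h=h_0)\to1$ and*

$$\widehat T\xrightarrow{\mathscr L}N(0,1).$$

This contains Theorem 2.1 of Zou et al. (2010), whose grid is required in their Remark 2.7 to satisfy $h_0=O(n^{-2/9-s_1})$ with $s_1>0$. The next result, which is not needed for Theorem 2.1, shows how far that requirement can be relaxed.

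**Theorem 2.2.** (i) *Theorem 2.1 remains true with $nh_0^{13/2}\to0$ in place of $nh_0^{9/2}\to0$.*

(ii) *There is a model satisfying* C1–C4, *with $f_1(x)=f_2(x)=x^2$, smooth densities and kernel, and normal errors, in which $\widehat T\to\infty$ in probability whenever* C5 *and* C6 *hold and $nh_0^{13/2}\to\infty$.*

**Remark 2.2.** Without their Remark 2.7, the upper restriction on the bandwidth in Zou et al. (2010) is $nh^{9/2+\min(s,5/2)}\to0$, where $s$ is the Lipschitz order of $f_k''$. Part (i) proves their theorem under this wider reading for every $s\le2$. Part (ii) shows that the wider reading is false for every $s>2$: take $h_0=n^{-\alpha}$ with $\alpha$ slightly below $2/13$. Part (i) also admits the order $h_0\asymp n^{-1/5}$ that they recommend in practice.

**Remark 2.3.** Several ingredients come from earlier work. The plan of showing $\tilde h=h_0$ and then treating the baseline statistic is due to Guerre and Lavergne (2005). Their Assumption W0 also isolates the roles of the operator and Frobenius norms. The weight bounds in Lemma A.1 are of a standard type (Tsybakov, 2009, Sec. 1.6). The kernel $2K-K*K$ in the proof of Proposition 2.2 is familiar from Fan et al. (2001) and Zou et al. (2010). Normal limits for quadratic forms go back at least to Rotar' (1973), and Lemma A.2 is not new in substance. It is close to Proposition 3.1 of Chatterjee (2008), which treats random signs; see also Privault and Serafin (2020). We prove it directly by the leave-one-out method of Stein (1986).

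## Appendix

Throughout, $n$ is large, $f=f_1=f_2$, and $C$ denotes constants that do not depend on $n$ or $h$. All order symbols, including $o_p$, are uniform in $h\in\mathscr H_n$ and in the observation indices. By C5, $J_n=O(\ln n)$. Since the grid is geometric,

$$\sum_{h\in\mathscr H_n}h^\alpha=O(h_0^\alpha)\qquad\text{for each }\alpha>0. \tag{A.1}$$

We use two textbook facts, in which $Z$ is standard normal.

* *Bernstein's inequality* (Boucheron et al., 2013, Chap. 2). If the $X_l$ are independent, $|X_l|\le b$, and $\sum EX_l^2\le v$, then $\Pr(|\sum(X_l-EX_l)|>t)\le2\exp\{-t^2/(2v+2bt)\}$ for $t>0$.
* *Stein's equation* (Chen et al., 2011, Lemma 2.4). If $\psi$ is $1$-Lipschitz, then $\varphi'(t)-t\varphi(t)=\psi(t)-E\psi(Z)$ has a bounded solution such that $|\varphi'|\le1$ and $\varphi'$ is $2$-Lipschitz.

*The design.* Put $I_0=I_1\cup I_2$, $u_{ij}=(x_j-x_i)/h$, and $\epsilon=\{\ln n/(nh)\}^{1/2}=o(1)$. Let $d_k=n_k\Gamma_k/(n\sigma_k^2)$ for $k=1,2$ and $d_0=d_1+d_2$, all taken to be zero off $\Omega$.

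Suppose that $g$ satisfies $\sup|g|+\int(1+|u|)|g(u)|\,du\le C$. It may depend on $n$, $h$, $x_i$, and $x_j$. Condition on $x_i,x_j$ and apply Bernstein's inequality to the terms $l\ne i,j$ below, with $v=Cnh$ and $t$ a large multiple of $nh\epsilon$. With probability $1-O(n^{-3})$, for $k=0,1,2$,

$$\begin{aligned}\frac1{nh}\sum_{l\in I_k}\frac{g(u_{il})}{\tau_l^2}&=\int g(u)\,d_k(x_i+hu)\,du+O(\epsilon)\\&=d_k(x_i)\int_{(\Omega-x_i)/h}g(u)\,du+O(h+\epsilon).\end{aligned}\tag{A.2}$$

We need only a fixed number of such functions for each of the $O(n^2\ln n)$ triples $(i,j,h)$. All these instances of (A.2) therefore hold together with probability tending to one. From now on we fix a design for which they hold, and $E$ and $\Pr$ refer to the errors. Our bounds are uniform over such designs, so the conclusions also hold unconditionally.

*Matrices.* Write $\boldsymbol\xi=(\xi_i)$. The variables $\xi_i^2-1$ and $\xi_i\xi_j$ $(i<j)$ are centered and uncorrelated. Hence every nonrandom matrix $B$ satisfies

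$$E\,\boldsymbol\xi^\top B\boldsymbol\xi=\operatorname{tr}B,\qquad \operatorname{Var}(\boldsymbol\xi^\top B\boldsymbol\xi)\le C\|B\|_F^2. \tag{A.3}$$

Call an $n\times n$ matrix *local* if its entries are $O(1/(nh))$ and its absolute row and column sums are $O(1)$. Locality is preserved by sums, products, transposition, and multiplication by bounded diagonal matrices. A local matrix $B$ satisfies

$$\|B\|\le C,\qquad |\operatorname{tr}B|+\|B\|_F^2\le C/h,\qquad \sum_iB_{ii}^2\le C/(nh^2)\le C, \tag{A.4}$$

the first bound by the Cauchy–Schwarz inequality. By (A.2), the symmetric matrix $U$ with entries $U_{ij}=(1+|u_{ij}|)^3K(u_{ij})/(nh)$ is local.

A dot denotes differentiation in $r$, and $\mathbf f=(f(x_i))$.

**Lemma A.1.** *Uniformly in $r\in[r_0/2,2r_0]$, the $(i,j)$ entries of $S$, $P(r)$, and $\dot P(r)$ are $O(U_{ij}/(1+|u_{ij}|)^2)$. Consequently these matrices, $V_h(r)$, and $\dot V_h(r)$ are local. Under* C2, *moreover,*

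$$|X\mathbf f|\le C\sqrt n\,h^2\qquad\text{for }X\in\{I-S,\ I-P(r),\ \dot P(r)\}.$$

*Proof.* Let $p(u)=(1,u)^\top$, $e=(1,0)^\top$, and

$$M_k(x_i)=\frac1{nh}\sum_{l\in I_k}\frac{(pp^\top K)(u_{il})}{\tau_l^2},\qquad M_*(x)=\int_{(\Omega-x)/h}(pp^\top K)(u)\,du .$$

Put $w=(r_0/r)^2$, and let $w_j=1$ on $I_1$ and $w_j=w$ on $I_2$. Weighted least squares gives

$$\begin{aligned}S_{ij}&=\frac{e^\top M_k(x_i)^{-1}p(u_{ij})K(u_{ij})}{nh\tau_j^2}\qquad(i,j\in I_k,\ k=1,2),\\ P_{ij}(r)&=\frac{w_j\,e^\top\{M_1(x_i)+wM_2(x_i)\}^{-1}p(u_{ij})K(u_{ij})}{nh\tau_j^2}.\end{aligned}\tag{A.5}$$

By (A.2), $M_k(x_i)=d_k(x_i)M_*(x_i)+O(h+\epsilon)$. Fix $R$ with $\int_0^RK>0$. For small $h$ and any $x\in\Omega$, the set $(\Omega-x)/h$ contains $[0,R]$ or $[-R,0]$. Thus the eigenvalues of $M_*(x)$ and $M_k(x_i)$ lie in $[1/C,C]$. The entry bounds now follow from (A.5) and its derivative in $r$. The identity matrices cancel in $V_h(r)$, so this matrix and its derivative are local.

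Local linear fits reproduce affine functions for every $r$, so each $X$ annihilates them. To compute $(X\mathbf f)_i$ we may therefore subtract the tangent line to $f$ at $x_i$. The remainder at $x_j$ is $O(h^2u_{ij}^2)$, whence $|(X\mathbf f)_i|\le Ch^2\sum_jU_{ij}\le Ch^2$. ∎

**Lemma A.2.** *Let $A$ be a nonrandom symmetric matrix with $\|A\|\le C$, $\sum_iA_{ii}^2\le C$, and $v=\sqrt2\|A\|_F\ge1$. Put $Q=(\boldsymbol\xi^\top A\boldsymbol\xi-\operatorname{tr}A)/v$. Under* C4, *every $1$-Lipschitz function $\psi$ satisfies $|E\psi(Q)-E\psi(Z)|\le C/v$.*

*Proof.* Let $B$ be $A/v$ with its diagonal set to zero. Put $L=B\boldsymbol\xi$ and $Y=\sum_i\xi_iL_i$. Then $\|B\|\le C/v$ and $2\|B\|_F^2=1-O(v^{-2})$, and (A.3) gives $E|Q-Y|\le C/v$.

Let $s_i\le\|B\|$ be the length of row $i$ of $B$. Applying (A.3) to $L_i^2$ gives $EL_i^4\le Cs_i^4$. We also apply it to $|L|^2=\boldsymbol\xi^\top B^2\boldsymbol\xi$, using $\|B^2\|_F\le\|B\|\|B\|_F$. The results are

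$$\sum_iE|L_i|^3\le C\sum_is_i^3\le C/v,\qquad E\big|1-2|L|^2\big|\le C/v .$$

Let $\varphi$ solve Stein's equation, and put $Y_i=Y-2\xi_iL_i$. The pair $(Y_i,L_i)$ is independent of $\xi_i$. Expanding $\varphi$ about $Y_i$ therefore gives

$$E\,\xi_iL_i\varphi(Y)=2E\,L_i^2\varphi'(Y_i)+O(E|L_i|^3)=2E\,L_i^2\varphi'(Y)+O(E|L_i|^3).$$

Summing over $i$,

$$E\psi(Y)-E\psi(Z)=E\{\varphi'(Y)-Y\varphi(Y)\}=E\{(1-2|L|^2)\varphi'(Y)\}+O(1/v)=O(1/v).\qquad∎$$

**Proof of Proposition 2.1.** Write $\mathbf y=\mathbf f+\boldsymbol\varepsilon$ and $\delta=(nh)^{-1/2}$. If $X_1,X_2$ are among the three matrices $X$ of Lemma A.1, expanding the product gives

$$E\big|\mathbf y^\top X_1^\top\Pi_kX_2\mathbf y-\boldsymbol\varepsilon^\top X_1^\top\Pi_kX_2\boldsymbol\varepsilon\big|\le C(\sqrt n\,h^2+nh^4). \tag{A.6}$$

Consider the three quantities

$$\Delta_k(r)=|\Pi_k(I-P(r))\mathbf y|^2-|\Pi_k(I-S)\mathbf y|^2,\qquad \dot\Delta_k(r),\qquad n_k\hat\sigma_k^2-|\Pi_k\boldsymbol\varepsilon|^2 .$$

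When $\mathbf y$ is replaced by $\boldsymbol\varepsilon$, each becomes a quadratic form in $\boldsymbol\xi$ with a local matrix. By (A.3), (A.4), and (A.6), each has expected absolute value at most

$$C(h^{-1}+\sqrt n\,h^2+nh^4)\le C/\delta,$$

where we used $nh^7\le1\le nh^3$. Also $E\big||\Pi_k\boldsymbol\varepsilon|^2-n_k\sigma_k^2\big|\le C\sqrt n$, and $1/\delta\le\sqrt n$. It follows that

$$R_h=\sum_{k=1}^2\Big\{\sqrt n\,|\hat\sigma_k^2-\sigma_k^2|+\delta|\Delta_k(r_0)|+\int_{r_0-\delta}^{r_0+\delta}|\dot\Delta_k(r)|\,dr\Big\}$$

satisfies $ER_h\le C$. By (A.1), $E\max_hh^{1/2}R_h\to0$, so $R_h=o_p(h^{-1/2})$.

The first term of $R_h$ gives $\hat\sigma_k^2-\sigma_k^2=o_p(\delta)$. Hence, with probability tending to one, $|\hat r-r_0|\le\delta$ for all $h$. The other two terms then give

$$\Delta_k(\hat r)=\Delta_k(r_0)+o_p(h^{-1/2})=o_p(\sqrt n).$$

Since $\ln(1+t)=t+O(t^2)$ and $\sqrt n\,\delta=h^{-1/2}$,

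$$T_h=\sum_kn_k\ln\Big(1+\frac{\Delta_k(\hat r)}{n_k\hat\sigma_k^2}\Big)=\sum_k\frac{\Delta_k(\hat r)}{\hat\sigma_k^2}+o_p(1)=\sum_k\frac{\Delta_k(r_0)}{\sigma_k^2}+o_p(h^{-1/2}).$$

The last sum equals $\mathbf z^\top V_h\mathbf z$.

Finally, when $|\hat r-r_0|\le\delta$, the matrix $\widehat V_h-V_h=\int_{r_0}^{\hat r}\dot V_h(r)\,dr$ is $\delta$ times a local matrix. As $\delta\le h$, its trace and Frobenius norm are $O(1)$ by (A.4). ∎

**Proof of Proposition 2.2.** Fix a nondegenerate closed interval in the interior of $\Omega$, and let $I'$ be the set of $i\in I_1$ with $x_i$ in that interval. By the law of large numbers we may assume that $I'$ has at least $n/C$ elements. Write $W=W(r_0)$. For $i\in I'$ and $j\in I_2$, the block diagonal matrix $S$ contributes nothing to $(V_h)_{ij}$, so

$$(V_h)_{ij}=\sum_lW_{li}W_{lj}-W_{ij}-W_{ji},\qquad W_{lm}=\frac{e^\top M_0(x_l)^{-1}p(u_{lm})K(u_{lm})}{nh\tau_l\tau_m}.$$

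In this expression replace each $W_{lm}$ by $K(u_{lm})/\{nh\tau_l\tau_md_0(x_i)\}$. There are two cases.

* If $|x_l-x_i|\le\sqrt h$, then $M_0(x_l)=d_0(x_i)\operatorname{diag}(1,\int u^2K)+o(1)$. Each $W_{lm}$ therefore changes by $o(1)U_{lm}$.
* Otherwise $|u_{li}|>h^{-1/2}$, and row $l$ enters only in terms containing the factor $W_{li}$. This factor is $o(1)U_{li}$ both before and after the replacement.

The total change is $o(1)(U^2+U)_{ij}=o(1/(nh))$. Applying (A.2) to $g(u)=K(u)K(u_{ij}-u)$ now yields

$$(V_h)_{ij}=-\frac{G(u_{ij})}{nh\,\sigma_1\sigma_2d_0(x_i)}+o\Big(\frac1{nh}\Big),\qquad G=2K-K*K .$$

Both $(V_h)_{ij}$ and its leading term have bounded absolute sums over $j\in I_2$, so their sums of squares differ by $o(1/(nh))$. Let $B_h$ be the $I'\times I_2$ block of $V_h$. By (A.2) with $g=G^2$,

$$h\|B_h\|_F^2=\kappa^2+o(1),\qquad \kappa^2=\frac1n\sum_{i\in I'}\frac{d_2(x_i)}{\sigma_1^2d_0(x_i)^2}\int G^2 .$$

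The number $\kappa\ge0$ does not depend on $h$, and it is bounded away from zero because $\int G=1$. This settles the case $h=h_0$. For $h\le h_0/a$,

$$\|A_h\|_F\ge\|B_h\|_F-\|B_{h_0}\|_F\ge\{\kappa(1-a^{-1/2})-o(1)\}h^{-1/2}.\qquad∎$$

**Proof of Theorem 2.1.** By (A.6) and (A.1),

$$\sum_hh^{1/2}E|\mathbf z^\top V_h\mathbf z-\boldsymbol\xi^\top V_h\boldsymbol\xi|\le C\{(nh_0^5)^{1/2}+nh_0^{9/2}\}\to0 .$$

Hence

$$\mathbf z^\top V_h\mathbf z=\boldsymbol\xi^\top V_h\boldsymbol\xi+o_p(h^{-1/2}). \tag{A.7}$$

This is the only use of the assumption $nh_0^{9/2}\to0$. Define

$$Q_h=\frac{\boldsymbol\xi^\top A_h\boldsymbol\xi-\operatorname{tr}A_h}{\sqrt2\|A_h\|_F},\qquad \widehat Q_{h_0}=\frac{T_{h_0}-\hat\mu_{h_0}}{\hat v_{h_0}},\qquad \widehat Q_h=\frac{(T_h-\hat\mu_h)-(T_{h_0}-\hat\mu_{h_0})}{\hat v_{h,h_0}}\quad(h\ne h_0).$$

The two propositions and (A.7) give $\widehat Q_h=(1+o_p(1))Q_h+o_p(1)$. By (A.4), Proposition 2.2, and Lemma A.2, every $1$-Lipschitz $\psi$ satisfies

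$$|E\psi(Q_h)-E\psi(Z)|\le Ch^{1/2}. \tag{A.8}$$

In particular, $\widehat Q_{h_0}$ converges in law to $N(0,1)$.

If $\tilde h\ne h_0$, then (1) forces $\widehat Q_h\ge\gamma_n$ for some $h\ne h_0$. Put $t_n=\gamma_n/(1+c/2)$. Since $\gamma_n\to\infty$, this implies $Q_h\ge t_n+1$, outside a single event of probability $o(1)$. Apply (A.8) to $\psi(t)=\min\{1,(t-t_n)_+\}$ and sum over the grid:

$$\Pr(\tilde h\ne h_0)\le J_n\Pr(Z>t_n)+C\sum_hh^{1/2}+o(1)\le J_ne^{-t_n^2/2}+o(1).$$

By C6, $\ln J_n\le\gamma_n^2/\{2(1+c)^2\}$, so the right side tends to zero. Thus $\widehat T=\widehat Q_{h_0}$ with probability tending to one. ∎

**Proof of Theorem 2.2.** We refine (A.7). For $x\in\Omega$, let

$$q_x(u)=h^{-2}\{f(x+hu)-f(x)-huf'(x)\}$$

if $x+hu\in\Omega$, and $q_x(u)=0$ otherwise. Then $|q_x(u)|\le Cu^2$. Let $d_*$ be the indicator of $\Omega$. For $k\in\{0,1,2,*\}$ define

$$\bar M_k(x)=\int(pp^\top K)(u)\,d_k(x+hu)\,du,\qquad m_k(x)=\int(pKq_x)(u)\,d_k(x+hu)\,du,$$

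and put $\beta_k=\bar M_k^{-1}m_k$ and $b_k=e^\top\beta_k$. These functions are bounded on $\Omega$, and the Lipschitz condition gives

$$\bar M_k=d_kM_*+O(h),\qquad m_k=d_km_*+O(h),\qquad \beta_k=\beta_*+O(h). \tag{A.9}$$

By (A.2) and (A.5), for $i\in I_k$ and $k=1,2$,

$$((P(r_0)-I)\mathbf f)_i=h^2\{b_0(x_i)+O(\epsilon)\},\qquad ((S-I)\mathbf f)_i=h^2\{b_k(x_i)+O(\epsilon)\}. \tag{A.10}$$

Let $\boldsymbol\theta=(f(x_i)/\tau_i)$, so that $\mathbf z^\top V_h\mathbf z-\boldsymbol\xi^\top V_h\boldsymbol\xi=\boldsymbol\theta^\top V_h\boldsymbol\theta+2\boldsymbol\xi^\top V_h\boldsymbol\theta$. For the first term, use (A.10) and apply Bernstein's inequality to the bounded functions $b_0^2-b_k^2$. After discarding a further set of designs of vanishing probability,

$$\boldsymbol\theta^\top V_h\boldsymbol\theta=nh^4\{\Lambda_h+O(\epsilon)\},\qquad \Lambda_h=\int_\Omega\sum_{k=1}^2d_k(b_0^2-b_k^2)\,dx .$$

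For the second term, note that

$$W_{ij}=\frac{e^\top M_*(x_i)^{-1}p(u_{ij})K(u_{ij})}{nh\tau_i\tau_jd_0(x_i)}+O(h+\epsilon)U_{ij}.$$

The same formula holds for $S_{ij}$, $i,j\in I_k$, with $d_k$ in place of $d_0$. When we sum over $i$ by the first line of (A.2), this density cancels. Hence, by (A.9) and (A.10), the $j$th coordinates of $(I-W)^\top(I-W)\boldsymbol\theta$ and $(I-S)^\top(I-S)\boldsymbol\theta$ both equal

$$-\frac{h^2}{\tau_j}\Big\{b_*(x_j)-\int_{(\Omega-x_j)/h}e^\top M_*(x_j+hu)^{-1}p(-u)K(u)\,b_*(x_j+hu)\,du+O(h+\epsilon)\Big\}.$$

Subtracting gives $E|\boldsymbol\xi^\top V_h\boldsymbol\theta|\le|V_h\boldsymbol\theta|\le C\sqrt n\,h^2(h+\epsilon)$. By (A.1) and C5,

$$\sum_hh^{1/2}\{\sqrt n\,h^2(h+\epsilon)+nh^4\epsilon\}\le C\{(nh_0^7)^{1/2}+h_0^2(\ln n)^{1/2}+(nh_0^8\ln n)^{1/2}\}\to0 .$$

We conclude that

$$\mathbf z^\top V_h\mathbf z=\boldsymbol\xi^\top V_h\boldsymbol\xi+nh^4\Lambda_h+o_p(h^{-1/2}). \tag{A.11}$$

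(i) Since $\bar M_0=\bar M_1+\bar M_2$ and $m_0=m_1+m_2$, we have the exact identity $\sum_{k=1}^2\bar M_k(\beta_0-\beta_k)=0$. With (A.9) it gives $\sum_{k=1}^2d_k(b_0-b_k)=O(h^2)$. Therefore

$$\sum_{k=1}^2d_k(b_0^2-b_k^2)=2b_0\sum_{k=1}^2d_k(b_0-b_k)-\sum_{k=1}^2d_k(b_0-b_k)^2=O(h^2).$$

Thus $\Lambda_h=O(h^2)$, and (A.11) implies (A.7) when $nh_0^{13/2}\to0$. The rest of the proof of Theorem 2.1 is unchanged.

(ii) Take $\Omega=[0,1]$, $n_1=n_2$, $\sigma_1=\sigma_2=1$, $f(x)=x^2$, normal errors, and a smooth symmetric density $K$ supported on $[-1,1]$. Let $\Gamma_1=1+\phi$ and $\Gamma_2=1-\phi$, where $\phi\not\equiv0$ is smooth and compactly supported in $(0,1)$, with $|\phi|<1$ and $\int\phi=0$. Then $d_0=1$ on $\Omega$.

For small $h$, we have $b_0=b_1=b_2$ within distance $h$ of the endpoints. Elsewhere, write $\eta_l=\int u^lK$ and $a_l=\int u^lK(u)d_k(x+hu)\,du$. Taylor expansion of $d_k$ gives

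$$b_k=\frac{a_2^2-a_1a_3}{a_0a_2-a_1^2}=\eta_2+h^2(\eta_4-\eta_2^2)\Big\{\frac{d_k''}{2d_k}-\frac{(d_k')^2}{d_k^2}\Big\}+O(h^3).$$

Since $b_0=\eta_2$ there and $d_1''+d_2''=0$,

$$h^{-2}\Lambda_h\to2\eta_2(\eta_4-\eta_2^2)\int_0^1\frac{(\phi')^2}{1-\phi^2}\,dx>0 .$$

By the two propositions and (A.4), $\hat v_{h_0}$ has exact order $h_0^{-1/2}$ with probability tending to one. Proposition 2.1, (A.3), and (A.11) then give

$$\widehat Q_{h_0}\ge nh_0^{13/2}/C+O_p(1).$$

Finally, (1) implies $\widehat T\ge\widehat Q_{h_0}$, so $\widehat T\to\infty$ in probability. ∎
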